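# Class Structure of Arbitrary Bounded Data in Diffusion Models: Approximate Pure Decompositions and the Minimax Learning Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of speciation describes how the trajectories of a diffusion model commit to classes. It assumes that the target splits into classes that survive noise and are self-averaging. We remove this assumption at leading order in the dimension $N$.

For every target supported in the ball of radius $\sqrt N$ and every fixed forward time $t>0$, we construct a partition whose label is determined by the noisy sample up to $o(N)$ nats. Its diffused classes are, on average, within Wasserstein distance $o(\sqrt N)$ of Lipschitz images of a Gaussian. At any fixed accuracy, the Lipschitz constant depends neither on $N$ nor on the target. Bayes attribution becomes asymptotically exact after each class is translated by $o(\sqrt N)$. An example shows that some change of the target is necessary in general.

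Counting the classes gives a sharp learning threshold. Consider the bounded targets whose diffused law has, per coordinate, typical entropy at most $s$ and typical squared score at most $J$. For non-degenerate $(s,J)$, the minimax number of samples needed to learn the diffused law with vanishing error per coordinate is $\exp\{N[s-\frac12\log(2\pi e/J)]+o(N)\}$. This is the known collapse criterion with the noise variance replaced by $1/J$. The estimator attaining it is not computationally efficient.

## 1 Introduction

A diffusion model samples a law $P$ on $\mathbb R^N$ by running a noising process backward [1]. The forward process is $dx_t=-x_t\,dt+\sqrt2\,dW_t$, so that
$$x_t=e^{-t}a+\sqrt{\Delta_t}\,z,\qquad \Delta_t=1-e^{-2t},$$
with $a\sim P$ and $z$ standard Gaussian. We write $P_t$ for the density of $x_t$. The backward process is driven by the score $S_t=\nabla\log P_t$.

Two transitions organize the backward process in high dimension [2]. At *speciation*, a trajectory commits to a class. At *collapse*, a model that uses the empirical score commits to a training point. Achilli, Benedetti, Biroli and Mézard [3] proposed a theory of speciation that does not depend on how the classes differ. Its input is a *Pure Density Decomposition*, a notion that builds on [4]: a list of classes that a Bayes classifier can recognize after noise, and within which free entropies are self-averaging. Other analyses also start from a given mixture [5, 6] or a particular random landscape [7].

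Data do not come with such a list. Photographs of animals can be sorted by species, breed or individual, and they also vary continuously in pose and lighting. For a general distribution, it is not clear that discrete and continuous variation can be separated. It is also unclear what a class looks like and how many classes there are.

In this work we answer these questions for all targets in the ball of radius $\sqrt N$, at leading order in $N$.

- **Existence.** At each positive noise level there is a partition whose label survives the noise up to $o(N)$ nats. Its diffused classes are, on average, close to Lipschitz images of a Gaussian (Theorems 1 and 2). In this sense, mixtures of hidden manifold models [8] describe all bounded data.
- **Sharpness.** For some targets, no decomposition has both vanishing Bayes error and self-averaging of all Lipschitz observables (Theorem 3).
- **Learning.** A single estimator learns $P_t$ with vanishing error per coordinate once the samples exponentially outnumber the classes. This gives the exact minimax exponent in terms of the entropy and score norm of $P_t$, apart from boundary values of these two parameters (Theorem 4).

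The closest structural results are those of Austin [9] and Eldan [10], who split arbitrary measures into concentrated or weakly correlated pieces. They do not require the label to survive noise, and they do not provide generators for the pieces. Our proof follows Austin in using a decrement argument. The idea of defining states through a dynamics comes from the theory of glasses [11].

Our learning exponent is the deficit in Stam's inequality [12]. Eldan, Lehec and Shenfeld [13] showed that a small Gaussian log-Sobolev deficit forces closeness to a Gaussian mixture. Here the deficit can have any size. Gaussian codebooks are known to be extremal in related trade-offs between rate and denoising error [14]. Minimax rates for diffusion models are known under smoothness or low-dimensionality assumptions [15, 16], which we do not make.

## 2 Bayes attribution and pure decompositions

Throughout, a *target* is a law $P$ supported in $\{|a|\le\sqrt N\}$. Logarithms are natural, $\gamma$ is a standard Gaussian law, and $W_2$ is the quadratic Wasserstein distance. We write $H$, $h$ and $I$ for entropy, differential entropy and mutual information. The total signal-to-noise ratio at time $t$ is at most
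$$N_t=Ne^{-2t}/\Delta_t .$$

A *decomposition* is a finite or countable mixture $P=\sum_r w_rP_r$. It is a *partition* if the $P_r$ are obtained by conditioning $P$ on disjoint Borel sets. With $P_{r,t}$ the diffused class, Bayes attribution uses the posterior
$$P(r\mid x_t)=\frac{w_rP_{r,t}(x_t)}{P_t(x_t)}. \tag{1}$$

A law is *$L$-generated* if it is the image of $\gamma$ on $\mathbb R^M$, for some $M\le LN$, under an $L$-Lipschitz map into $\mathbb R^N$.

Asymptotic statements concern sequences indexed by $N$, with $t>0$ fixed. At time $t$, a sequence of decompositions is:

- *proper* if $\arg\max_rP(r\mid x_t)$ is the true class with probability tending to one;
- *weakly proper* if $H(r\mid x_t)=o(N)$;
- *pure* if $\sum_rw_r\sup_f\operatorname{Var}_{P_{r,t}}f=o(N)$, where $f$ ranges over 1-Lipschitz functions;
- *regular* if $\sum_rw_rW_2^2(P_{r,t},\nu_r)=o(N)$ for some $L_N$-generated laws $\nu_r$, with $L_N^2=o(\log N)$.

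Properness is the requirement of [3], with the number of classes now allowed to grow. Weak properness is its counterpart on the exponential scale, and it is a constraint only when $H(r)$ is extensive. The conditional entropy was used to detect speciation in [6].

Our purity asks for more than the self-averaging in [3]. For any two targets $Q,Q'$, the function $\log Q_t-\log Q'_t$ is $2e^{-t}\sqrt N/\Delta_t$-Lipschitz. So in a typical pure class, every free-entropy difference per coordinate concentrates. Regular decompositions are pure, because the Gaussian Poincaré inequality gives
$$(\operatorname{Var}_{P_{r,t}}f)^{1/2}\le W_2(P_{r,t},\nu_r)+L_N .$$

Finally, a sequence of targets has *type $(s,J)$* at time $t$ if, with probability tending to one,
$$-\tfrac1N\log P_t(x_t)\le s+o(1),\qquad \tfrac1N|S_t(x_t)|^2\le J+o(1). \tag{2}$$

## 3 General existence theorem

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there are $L$ and $U_0$, depending only on $\varepsilon$, with the following property. For every $N$, every target $P$ and every $t>0$ with $N_t\ge U_0$, there are a partition $P=\sum_rw_rP_r$ and $L$-generated laws $\nu_r$ such that*
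$$H(r\mid x_t)\le\varepsilon N_t,\qquad \sum_rw_rW_2^2(P_{r,t},\nu_r)\le\varepsilon N_t .$$
*One can take $\log\log L\le C\varepsilon^{-25}$, with $C$ universal.*

The theorem covers all times up to $\frac12\log N-\frac12\log U_0$. Either inequality alone is easy: take a single class for the first, and very small cells for the second. The point is that one partition satisfies both.

The proof, in Appendix A, starts with one class per data point. It then performs many short U-turns, each of which adds a little noise and removes it with a 2-Lipschitz map. The classes spread, while the overall law hardly moves. The denoiser is refitted to the current overall law at every step, so errors add up without being amplified. The process stops when the label no longer loses information to the noise, and a potential function shows that this takes a number of steps independent of $N$.

### 3.1 Large $N$ behavior of the class structure

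**Theorem 2.** *Fix $t>0$ and any sequence of targets.*

*(a) There is a partition that is weakly proper and regular at time $t$. Every weakly proper partition has a refinement with both properties.*

*(b) Given finitely many times $t_1>\dots>t_k>0$, there are such partitions at all these times, each refining the previous one.*

*(c) Along a subsequence, there is a weakly proper and regular partition $r^*$ with $H(r\mid r^*)=o(N)$ for every weakly proper partition $r$. It is therefore unique up to $o(N)$ nats.*

*(d) The classes of any weakly proper partition can be translated by vectors of length $o(\sqrt N)$ so that the resulting decomposition is proper at time $t$. Translation preserves regularity.*

The proof is in Appendix B. Part (b) gives a speciation tree for arbitrary bounded data.

By (a) and (d), every target is within $o(\sqrt N)$ in $W_2$ of a law with a proper and pure decomposition. For that law, a U-turn at time $t$ returns to its class of origin with probability $\mathbb E\sum_rP(r\mid x_t)^2\to1$.

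## 4 Two examples

### 4.1 Gaussian mixture with exponentially many means

Put $v=e^{2s}/(2\pi e)$ and
$$\alpha^*(s,J)=s-\frac12\log\frac{2\pi e}{J}=\frac12\log(vJ). \tag{3}$$
Call $(s,J)$ *non-degenerate* if
$$\Delta_t\le 1/J<v<1. \tag{4}$$
If the two quantities in (2) converge to $s$ and $J$, then (4) always holds with weak inequalities. This follows from $S_t=-\mathbb E[z\mid x_t]/\sqrt{\Delta_t}$, Stam's inequality and the maximum entropy property of Gaussians. So (4) excludes only boundary values.

Assume (4), fix $v'\in(v,1)$, and set
$$\sigma^2=e^{2t}(1/J-\Delta_t),\qquad \varrho^2=e^{2t}(v'-1/J),\qquad R=\lfloor e^{N\alpha^*}\rfloor .$$
For centers $c_1,\dots,c_R$ of norm $\varrho\sqrt N$, let
$$Q=\frac1R\sum_r\mathcal N(c_r,\sigma^2\mathbb I),$$
and let $P$ be $Q$ conditioned on the ball of radius $\sqrt N$. Since $\sigma^2+\varrho^2<1$, all components have the same exponentially small mass outside the ball. In particular $W_2(P,Q)=o(\sqrt N)$, uniformly in the centers.

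We check that $P$ has type $(s,J)$ for every choice of centers. A sample of $Q_t$ is $x=e^{-t}c_r+z'/\sqrt J$ with $z'\sim\gamma$. Keeping only component $r$ of the density gives the first bound in (2) for $Q$. The score of $Q_t$ is $-\sqrt J\,\mathbb E[z'\mid x]$, which gives the second.

To pass to $P$, let $p(x)$ be the posterior probability under $Q$ that $a$ lies in the ball. Then $p(x)\to1$ in probability and $P_t\ge pQ_t$. Also,
$$\nabla\log Q_t-pS_t=-\Delta_t^{-1/2}\,\mathbb E\big[z\,1_{\{|a|>\sqrt N\}}\mid x\big]$$
has mean norm $o(\sqrt N)$. Both bounds follow for $P$.

### 4.2 A target with no proper and pure decomposition

**Theorem 3.** *For every $t>0$ there is a sequence of targets for which no sequence of decompositions is both proper and pure at time $t$, in the sense of Section 2.*

So weak properness in Theorem 2(a) cannot be replaced by properness. The example encodes order $N$ binary switches, each joined to its other position by a long, thinly populated path. Under noise, the total switching rate is of order one. A proper class must therefore leave almost every switch free. The free switches then produce fluctuations of order $\sqrt N$ in a Lipschitz observable. Appendix C gives the construction and proof.

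## 5 Number of classes and the learning threshold

Define the *class complexity* $\Sigma(t)$ as the infimum of those $\alpha>0$ for which the following holds: in every sequence of partitions that is weakly proper at time $t$, the $\lfloor e^{N\alpha}\rfloor$ heaviest classes have total weight tending to one. The function $\Sigma$ is non-increasing. Put $\Sigma(t^+)=\sup_{t'>t}\Sigma(t')$.

An estimator receives $n$ independent samples of $P$ and returns a law $\hat\nu$. It *learns at time $t$* if $\mathbb E\,W_2^2(\hat\nu,P_t)=o(N)$.

Such an estimator also learns the score. Let $\hat S_u$ be the score of $\hat\nu$ diffused from time $t$ to time $u$. Dissipation of relative entropy and inequality (A5) below give
$$\int_{t+\tau}^\infty\mathbb E_{P_u}|S_u-\hat S_u|^2\,du\le\frac{W_2^2(\hat\nu,P_t)}{4\tau}.$$

**Theorem 4.** *Fix $t>0$.*

*(a) There is an estimator, depending only on $N$, $n$ and $t$, that learns every sequence of targets for which $\liminf N^{-1}\log n>\Sigma(t^+)$.*

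*(b) Every sequence of targets of type $(s,J)$ satisfies $\Sigma(t^+)\le\alpha^*(s,J)$.*

*(c) Suppose that (4) holds and $\limsup N^{-1}\log n<\alpha^*(s,J)$. Then for every estimator there is a sequence of targets of type $(s,J)$ with $\liminf N^{-1}\mathbb E\,W_2^2(\hat\nu,P_t)>0$.*

*Thus, under (4), $\alpha^*(s,J)$ is the exact minimax exponent for targets of type $(s,J)$.*

Parts (a) and (c) are proved in Appendix D.

### 5.1 Counting the classes

Part (b) is a volume count. The typical set of $P_t$ has volume at most $e^{Ns}$. A class that survives noise has nearly the same score as the mixture, so it occupies volume at least $(2\pi e/J)^{N/2}$.

*Proof of Theorem 4(b).* Take a partition that is weakly proper at $t'>t$, and fix $0<\tau\le t'-t$. Write $S_{r,u}=\nabla\log P_{r,u}$, and $\mathbb E_r$ for expectation within class $r$. "Most classes" means classes of total weight $1-o(1)$.

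De Bruijn's identity gives
$$\int_t^{t+\tau}\mathbb E|S_{r,u}-S_u|^2\,du=I(r;x_t)-I(r;x_{t+\tau})\le H(r\mid x_{t'})=o(N).$$
Choose $u\in[t,t+\tau]$ at which the integrand is $o(N)$.

The variables $|S_t(x_t)|^2/N$ and $N^{-1}\log P_t(x_t)$ have bounded second moments. So (2) implies
$$\mathbb E\big(|S_t|-\sqrt{JN}\big)_+^2=o(N),\qquad \mathbb E\big(-\log P_t(x_t)-Ns\big)_+=o(N). \tag{5}$$
We have $S_u(x_u)=e^{u-t}\,\mathbb E[S_t(x_t)\mid x_u]$. Jensen's inequality and the choice of $u$ then give $\mathbb E(|S_{r,u}|-e^\tau\sqrt{JN})_+^2=o(N)$. Hence most classes satisfy $\mathbb E_r|S_{r,u}|^2\le(e^{2\tau}J+o(1))N$.

Stam's inequality [12] states that
$$h(\mu)\ge\frac N2\log\frac{2\pi eN}{\int|\nabla\log\mu|^2d\mu}.$$
Moreover, for times $u'\ge t$ we have $\partial_{u'}h(P_{r,u'})=\mathbb E_r|S_{r,u'}|^2-N\le N/\Delta_t$. So most classes satisfy
$$\frac1Nh(P_{r,t})\ge\frac12\log\frac{2\pi e}J-\tau-\frac\tau{\Delta_t}-o(1).$$

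Taking logarithms in (1) and averaging within class $r$ gives
$$-\log w_r=\mathbb E_r[-\log P(r\mid x_t)]+\mathbb E_r[-\log P_t(x_t)]-h(P_{r,t}).$$
For most classes, the first term is $o(N)$ by weak properness, and the second is at most $Ns+o(N)$ by (5). Most classes therefore have weight at least $e^{-N(\alpha^*+\tau+\tau/\Delta_t+o(1))}$, which bounds their number. Let $\tau\to0$. ∎

### 5.2 Comparison with the collapse criterion

Suppose that the two quantities in (2) converge to $s$ and $J$, and let $n=e^{N\alpha}$. At time $t$, the empirical score generates a mixture of $n$ Gaussians of variance $\Delta_t$. Its entropy per coordinate is at most $\alpha+\frac12\log(2\pi e\Delta_t)$. Equating this with $s$ gives the collapse criterion of [2]:
$$\alpha_C=s-\tfrac12\log(2\pi e\Delta_t).$$

Let $\mathcal L=\lim N^{-1}\mathbb E|z-\mathbb E[z\mid x_t]|^2$ be the optimal noise-prediction loss. Then $\Delta_tJ=1-\mathcal L$, and
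$$\alpha^*=\alpha_C+\tfrac12\log(1-\mathcal L).$$
Whenever $\mathcal L>0$, the diffused law can be learned from exponentially fewer samples than the empirical score needs. Under (4), no smaller exponent can be guaranteed from the bounds (2) alone. Individual targets can be much easier than this worst case.

## 6 Conclusions

At leading order in $N$, the class structure assumed in the theory of speciation exists for every bounded target and every positive noise level. Diffused data consist approximately of a discrete label that survives noise and a Gaussian latent variable passed through a Lipschitz map. The latent part of each class can be learned from subexponentially many samples. The label can require exponentially many, and its worst-case cost is given by (3).

These results have three limitations. The Lipschitz constant is doubly exponential in a power of the inverse accuracy. The estimator is an exhaustive search. Finally, statements up to $o(N)$ nats do not locate the speciation times of finitely many classes, which lie on the scale $\log N$ studied in [3].

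## Appendix A. Proof of Theorem 1

### A.1 Standard inequalities

All laws below have finite second moment. For a law $\mu$ or a random vector $X$, write $\mu_u$ or $X_u$ for the result of diffusing for time $u$ with fresh noise. Put $U=N_t$ and
$$F(\mu)=\frac{\mathrm{KL}(\mu\|\gamma)}U,\qquad \mathcal J(\mu)=\frac1U\int\Big|\nabla\log\frac{d\mu}{d\gamma}\Big|^2d\mu,\qquad W=\frac{W_2}{\sqrt U}.$$
For random vectors, let $\langle V,V'\rangle=\mathbb E[V\cdot V']/U$, with norm $\|\cdot\|$.

The forward process is the Wasserstein gradient flow of the displacement convex functional $\mathrm{KL}(\cdot\|\gamma)$. We use the following consequences; see [17, Theorem 4.0.4 and Chapters 10–11] and [18].

**(A1)** $\mathcal J(\mu_u)$ is non-increasing in $u$, and $F(\mu)-F(\mu_u)=\int_0^u\mathcal J(\mu_{u'})\,du'$.

**(A2)** $W(\mu_u,\nu_u)\le W(\mu,\nu)$, and $W(\mu,\mu_u)\le\int_0^u\mathcal J(\mu_{u'})^{1/2}du'$.

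**(A3)** Let $\mathcal J(\mu)<\infty$, let $X\sim\mu$, and let $T$ be the optimal transport map from $\mu$ to $\nu$. Then
$$F(\mu)-F(\nu)\le\Big\langle\nabla\log\frac{d\mu}{d\gamma}(X),\,X-T(X)\Big\rangle\le\mathcal J(\mu)^{1/2}\,W(\mu,\nu).$$

**(A4)** $F(\nu_u)\le F(\mu)+W^2(\mu,\nu)/(2u)$, and $\mathcal J(\nu_u)\le\mathcal J(\mu)+W^2(\mu,\nu)/u^2$.

Joint convexity of relative entropy, applied to an optimal coupling, gives

**(A5)** $\mathrm{KL}(\mu_u\|\nu_u)\le W_2^2(\mu,\nu)/(4u)$.

We also use the Talagrand and log-Sobolev inequalities [18]. For $g=\mathcal N(m,\Delta\mathbb I)$ with $\Delta\le1$,

**(A6)** $W_2^2(\nu,g)\le2\,\mathrm{KL}(\nu\|g)\le\int|\nabla\log(d\nu/dg)|^2d\nu$.

For a pair $(b,X)$, let $F(X\mid b)$ and $\mathcal J(X\mid b)$ be the averages of $F$ and $\mathcal J$ over the conditional laws of $X$. If $X\sim\rho$, then
$$I(b;X)/U=F(X\mid b)-F(\rho),$$
and $\mathcal J(\rho)\le\mathcal J(X\mid b)$ by convexity. A Gaussian computation and (A6) give, for $u\ge t$,
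$$\mathcal J(x_u\mid a)\le\frac NU\Big(e^{-2u}+\frac{e^{-4u}}{\Delta_u}\Big)=\frac{N_u}{N_t}\le1,\qquad F(x_u\mid a)\le\frac12 . \tag{6}$$

### A.2 A Lipschitz denoiser

**Lemma 5.** *Let $\mathcal J(\rho)<\infty$ and $\mathcal J(\rho)-\mathcal J(\rho_{2\theta})\le\delta^2$. Then there is a 2-Lipschitz map $D:\mathbb R^N\to\mathbb R^N$ with $W(D_\#\rho_\theta,\rho)\le6\delta\theta$.*

*Proof.* Let $X\sim\rho$ and $g=\nabla\log(d\rho/d\gamma)(X)$. For $u\in\{\theta,2\theta\}$, let $T_u$ be the optimal map from $\rho$ to $\rho_u$, and put $V_u=(X-T_u(X))/u$.

By (A1) and (A2), $\|V_u\|^2\le\mathcal J(\rho)=\|g\|^2$. By (A3) and (A1),
$$\langle g,V_u\rangle\ge\frac{F(\rho)-F(\rho_u)}u\ge\mathcal J(\rho_{2\theta}).$$
Hence $\|V_u-g\|^2\le2\delta^2$. The midpoint $X^{\rm mid}=(X+T_{2\theta}(X))/2$ therefore satisfies
$$\|X^{\rm mid}-T_\theta(X)\|=\theta\|V_\theta-V_{2\theta}\|\le2\sqrt2\,\delta\theta .$$

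By Brenier's theorem, $T_{2\theta}=\nabla\varphi$ for a lower semicontinuous convex $\varphi$. The resolvent $(\mathrm{id}+\partial\varphi)^{-1}$ is defined everywhere and is 1-Lipschitz [19]. Put $D(y)=(\mathrm{id}+\partial\varphi)^{-1}(2y)$. Then $D(X^{\rm mid})=X$, so $\|D(T_\theta(X))-X\|\le4\sqrt2\,\delta\theta$. ∎

### A.3 Growing the classes

**Lemma 6.** *Let $0<\kappa\le1/4$ and $t_0\ge t$. Put $\mu=P_{t_0}$ and $j=\mathcal J(\mu)^{1/2}\le1$. There is a pair $(b,X)$ such that every conditional law of $X$ given $b$ is $L(\kappa)$-generated, and*
$$W(\operatorname{law}X,\mu)\le\kappa^3,\qquad \mathcal J(X\mid b)\le(j+3\kappa)^2 .$$

*Proof.* Start with $(b,X)=(a,x_{t_0})$. We repeatedly update $X$, keeping $b$ fixed, and write $\rho$ for the current law of $X$. Define
$$\Phi(\rho)=F(\rho)-F(\mu)+(j+\kappa)W(\rho,\mu),\qquad \Psi=\frac{I(b;X)}U+\kappa^{-4}\Phi(\rho).$$
By (A3), $\Phi(\rho)\ge\kappa W(\rho,\mu)$, so $\Psi\ge0$. Initially $\Psi\le1/2$ by (6). Every update will decrease $\Psi$, so $W(\rho,\mu)\le\kappa^3/2$ throughout.

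With $j_u=\mathcal J(\rho_u)^{1/2}$, (A1) and (A2) give
$$\Phi(\rho_u)-\Phi(\rho)\le\int_0^u j_{u'}(j+\kappa-j_{u'})\,du'\le u. \tag{7}$$

Set
$$\delta=\frac{\kappa^6}{10},\qquad m=\lceil4/\delta^2\rceil,\qquad u_i=\frac{\kappa^3}2\Big(\frac\delta3\Big)^i\quad(0\le i\le m).$$

*Stopping rule.* If $\mathcal J(X_{u_0}\mid b)\le(j+3\kappa)^2$, stop and output $X_{u_0}$. By (A2), its law is within $W(\rho,\mu)+u_0\le\kappa^3$ of $\mu$, as required.

Otherwise $\mathcal J(X_u\mid b)>(j+3\kappa)^2$ for all $u\le u_0$, and there are two cases.

*Case 1: $j_{u_m}>j+2\kappa$.* Replace $X$ by $X_{u_m}$. The mutual information does not increase, and the integrand in (7) is at most $-2\kappa^2$ on $[0,u_m]$. So $\Psi$ falls by at least $\kappa^2u_m$.

*Case 2: $j_{u_m}\le j+2\kappa$.* Then $\mathcal J(\rho_u)\le(j+2\kappa)^2\le4$ for $u\ge u_m$. By the pigeonhole principle, some $i\in\{1,\dots,m\}$ satisfies
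$$\mathcal J(\rho_{u_i})-\mathcal J(\rho_{u_{i-1}})\le\delta^2 .$$
Put $\theta=u_{i-1}/3$, so that $u_i=\delta\theta$ and $u_i+2\theta\le u_{i-1}$. Apply Lemma 5 to $\lambda=\rho_{\delta\theta}$, and replace $X$ by
$$X^+=\big(D(X_{\delta\theta+\theta})\big)_{\delta\theta}.$$

Its law is $\rho^+=(D_\#\lambda_\theta)_{\delta\theta}$. By (A2) and (A4),
$$W(\rho^+,\lambda)\le6\delta\theta+2\delta\theta,\qquad F(\rho^+)\le F(\lambda)+18\delta\theta .$$
Together with (7) and $j+\kappa\le2$, this gives $\Phi(\rho^+)\le\Phi(\rho)+35\delta\theta$.

The map $D$ does not depend on $b$. So data processing and (A1) give
$$\frac{I(b;X)-I(b;X^+)}U\ge\int_{\delta\theta}^{\delta\theta+\theta}\big[\mathcal J(X_u\mid b)-\mathcal J(\rho_u)\big]du\ge5\kappa^2\theta .$$
Thus $\Psi$ falls by at least $(5-3.5)\kappa^2\theta\ge\kappa^2u_m$.

The process stops after at most $n_*=\lceil1/(2\kappa^2u_m)\rceil$ updates. Given $b$, the initial $X$ is a 1-Lipschitz function of a Gaussian vector. A diffusion step adds $N$ Gaussian coordinates and preserves any Lipschitz bound that is at least one. Each map $D$ at most doubles the bound. So we may take $L(\kappa)=2^{n_*+2}$, and $\log\log L(\kappa)=O(\kappa^{-12}\log(1/\kappa))$. ∎

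### A.4 Transferring the label to the data

Let $\kappa=1/\lceil400/\varepsilon^2\rceil$. Divide $[t,t+\kappa]$ into $1/\kappa$ intervals of length $\kappa^2$. By (6), one of them, $[t_0,t_1]$, satisfies $\mathcal J(P_{t_0})-\mathcal J(P_{t_1})\le\kappa$.

Take $(b,X)$ from Lemma 6 at time $t_0$. Couple $X$ optimally to a vector of law $P_{t_0}$, and diffuse that vector for time $\kappa^2$ to obtain $Y\sim P_{t_1}$. Let $\mu^b$ and $\nu^b$ be the conditional laws of $Y$ and $X_{\kappa^2}$ given $b$. Then $\nu^b=(G_b)_\#\gamma$ is $L$-generated, with $L=L(\kappa)+1$.

Applying (A2) and (A4) conditionally on $b$ gives
$$\mathbb E\,W^2(\mu^b,\nu^b)\le\kappa^6,\qquad \mathcal J(Y\mid b)\le(j+3\kappa)^2+\kappa^2\le\mathcal J(P_{t_1})+10\kappa. \tag{8}$$
Let $q_b=d\mu^b/dP_{t_1}$. The score of a mixture is the conditional mean of the component scores. Hence
$$\|\nabla\log q_b(Y)\|^2=\mathcal J(Y\mid b)-\mathcal J(P_{t_1})\le10\kappa .$$

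Now keep only the joint law of $(b,Y)$, and build a new triple $(a,Y,b)$. Draw $(a,Y)$ with the law of $(a,x_{t_1})$, and then draw $b$ from its conditional law given $Y$. Let $P^b$ be the law of $a$ given $b$. Let $x_u$ be the forward process from this $a$, with noise independent of everything else.

Given $(a,b)$, the vector $Y$ has density proportional to $q_b$ with respect to $\mathcal N(e^{-t_1}a,\Delta_{t_1}\mathbb I)$. Apply (A6) and average over $a$, using convexity of $W^2$. This gives
$$\mathbb E\,W^2(\mu^b,P^b_{t_1})\le10\kappa. \tag{9}$$
By (A2) and (6), $\mathbb E\,W^2(P^b_t,P^b_{t_1})\le\kappa^2$. Combining this with (8) and (9),
$$\big(\mathbb E\,W^2(P^b_t,\nu^b)\big)^{1/2}\le\kappa+\sqrt{10\kappa}+\kappa^3\le4\sqrt\kappa. \tag{10}$$

Since $\mathcal J(Y\mid b)\le3.5$, we have $I(b;a)\le I(b;Y)\le2U$. Also, $Y$ and $x_{t_1}$ have the same law. So data processing, (A3) and (9) give
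$$\frac{I(b;a)-I(b;x_t)}U\le F(Y\mid b)-F(x_{t_1}\mid b)\le\sqrt{35\kappa}\le6\sqrt\kappa. \tag{11}$$

### A.5 Rounding to a partition

We use the strong functional representation lemma [20, Theorem 1]. For a pair $(a,b)$ on Polish spaces with $I(a;b)<\infty$, it provides a variable $\omega$ independent of $a$ and a function $g$ such that $b=g(a,\omega)$ and
$$I(a;\omega\mid b)=H(b\mid\omega)-I(a;b)\le\log(I(a;b)+1)+4 .$$
In our case the right side is at most $\ell=\log(2U+1)+4$. Choose $U_0$ so that $2L^2\ell\le\kappa U$ for all $U\ge U_0$.

Since $\omega$ is independent of $x_t$, we have $I(b;x_t\mid\omega)\ge I(b;x_t)$. So (11) gives
$$H(b\mid x_t,\omega)\le I(a;b)+\ell-I(b;x_t)\le7\sqrt\kappa\,U. \tag{12}$$

By (10), we can draw $\xi$ given $(b,x_t)$, independently of $\omega$, so that $\xi\sim\gamma$ given $b$ and $\|x_t-G_b(\xi)\|\le4\sqrt\kappa$. Data processing gives $I(\xi;\omega\mid b)\le I(a;\omega\mid b)\le\ell$. By (A6), the conditional law of $\xi$ given $(b,\omega)$ has mean squared $W_2$ distance at most $2\ell$ from $\gamma$. Therefore
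$$\big(\mathbb E\,W^2(\operatorname{law}(x_t\mid b,\omega),\nu^b)\big)^{1/2}\le4\sqrt\kappa+L\sqrt{2\ell/U}\le5\sqrt\kappa. \tag{13}$$

For almost every $\omega$, the label $r=g(a,\omega)$ has finite entropy and defines a countable partition. By (12) and (13), the sum of the two quantities in Theorem 1 has mean over $\omega$ at most
$$(7\sqrt\kappa+25\kappa)U\le20\sqrt\kappa\,U\le\varepsilon U .$$
Fix an $\omega$ for which the sum is at most $\varepsilon U$. ∎

## Appendix B. Proof of Theorem 2

**(a)** Let $\varepsilon_N\to0$ so slowly that $L(\varepsilon_N)^2=o(\log N)$ and $U_0(\varepsilon_N)\le N_t$. Given a weakly proper partition $r$, possibly trivial, apply Theorem 1 inside each class. The refinement $r'$ is regular, and $H(r'\mid x_t)\le H(r\mid x_t)+\varepsilon_NN_t=o(N)$.

**(b)** A partition that is weakly proper at $t_i$ is weakly proper at $t_{i+1}<t_i$. Apply (a) successively.

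**(c)** Let $\phi_N(k)$ be the supremum of $H(r)/N$ over partitions with $H(r\mid x_t)\le N/k$. These numbers are bounded, because $H(r)\le I(a;x_t)+H(r\mid x_t)$.

Pass to a subsequence on which $\phi_N(k)$ converges for every integer $k\ge1$, and let $\phi$ be the infimum of the limits. Every weakly proper partition has $H(r)\le N\phi+o(N)$. A diagonal choice gives one, $r^*$, with equality. By (a), we may refine it to be regular.

If $r$ is weakly proper, so is $(r,r^*)$. Hence $H(r\mid r^*)=H(r,r^*)-H(r^*)=o(N)$.

**(d)** We encode a random hash of the label, as in [21], in a small translation. Choose $\theta\to0$ with $\theta^4N\to\infty$ and $H(r\mid x_t)\le\theta^8N$. The list
$$\Lambda(x)=\{r:P(r\mid x)\ge e^{-\theta^4N}\}$$
has at most $e^{\theta^4N}$ elements. By Markov's inequality, $\Lambda(x_t)$ misses the true class with probability at most $\theta^4$.

Let $K=\lceil e^{2\theta^4N}\rceil$. Give each class an independent uniform index $k(r)\in\{1,\dots,K\}$. Draw $v_1,\dots,v_K$ independently and uniformly from the sphere of radius $\theta\sqrt N$, and translate class $r$ by $v_{k(r)}$. The observation becomes $\tilde x=x_t+e^{-t}v_{k(r)}$.

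With probability tending to one, both $|x_t|$ and $|\tilde x|$ are at most $4\sqrt N$. If $y$ is independent of $v_k$ and $|y|\le4\sqrt N$, the spherical cap bound gives
$$\mathbb P\big(|y\cdot v_k|\ge e^{-t}\theta^2N/2\big)\le2\exp(-e^{-2t}\theta^2N/128)=o(1/K).$$
Apply this with $y=x_t$ for $k=k(r)$, and with $y=\tilde x$ for the other indices. It follows that maximizing $\tilde x\cdot v_k$ recovers $k(r)$, and hence $x_t$, with probability tending to one.

The probability that another member of $\Lambda(x_t)$ has the same index is at most $e^{-\theta^4N}$. So this decoder has vanishing average error. Fix indices and vectors for which its error is at most the average. The Bayes classifier does at least as well. ∎

## Appendix C. Proof of Theorem 3

### C.1 Construction

Take $N$ even; for odd $N$, append a zero coordinate. Let $m=\lfloor\beta N\rfloor$, where $\beta=\beta(t)>0$ is small. Let $y_1,\dots,y_m$ be independent. Each is uniform on $[0,1]$ with probability $m^{-1/2}$, and uniform on $\{0,1\}$ otherwise.

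Let $T\subset[0,1]^m$ be the set of points with at most $2\sqrt m$ coordinates in $(0,1)$. Then $\mathbb P(y\in T)\to1$. For $y,y'\in T$, put $q(y,y')=|y-y'|^2/\sqrt m$. Separating the coordinates where both points are binary from the others gives
$$\|y-y'\|_1\le(q+2\sqrt q)\sqrt m. \tag{14}$$

Draw independent $\zeta_1,\dots,\zeta_{N/2}\sim\mathcal N(0,m^{-1/2}\mathbb I_m)$, and set
$$\Theta(y)=\big(\cos(\zeta_k\cdot y),\ \sin(\zeta_k\cdot y)\big)_{k\le N/2}.$$
Then $|\Theta|^2=N/2$. With probability tending to one,
$$\sup_y\|\nabla\Theta(y)\|_{\rm op}^2\le\frac{4N}{\sqrt m},\qquad \sup_{y,y'\in T}\Big|\Theta(y)\cdot\Theta(y')-\frac N2e^{-q(y,y')/2}\Big|\le4\sqrt{mN}. \tag{15}$$

The first bound is the standard norm bound for a Gaussian matrix. For the second, the grid $T\cap(N^{-1}\mathbb Z)^m$ has at most $4^mN^{2\sqrt m}\le e^{2m}$ points. For each pair of grid points, Hoeffding's inequality bounds the probability of a deviation $3\sqrt{mN}$ by $2e^{-9m}$. Rounding to the grid changes the expression by $o(N)$.

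Fix $\Theta$ satisfying (15), and let $P$ be the law of $a=\Theta(y)$. A union bound over the same grid shows that, for $z\sim\gamma$, with probability tending to one,
$$\sup_{y\in T}|z\cdot\Theta(y)|\le2\sqrt{mN}. \tag{16}$$

### C.2 A proper class leaves the switches free

Take a proper decomposition, with $r$ and $y$ conditionally independent given $a$. Let $\hat r$ be the Bayes classifier and $\phi_k(a)=\mathbb P(\hat r(x_t)=k\mid a)$. Then $\mathbb E\,\phi_r(a)\to1$.

For any event $B$, Hölder's inequality applied to $B$ or its complement gives $|\mathbb E[z1_B]|^2\le\min(\mathbb P(B),1-\mathbb P(B))$. Since $\nabla\phi_k=e^{-t}\Delta_t^{-1/2}\,\mathbb E[z1_{\{\hat r=k\}}\mid a]$, we obtain
$$\mathbb E\sum_k|\nabla\phi_k(a)|^2\le\frac{2e^{-2t}}{\Delta_t}\,\mathbb E\big[1-\max_k\phi_k(a)\big]=o(1).$$

Put $\psi=(\phi_k\circ\Theta)_k$, with values in $\ell^2$. Let $y^{(i)}$ be $y$ with coordinate $i$ resampled. The law of $y_i$ dominates $m^{-1/2}$ times Lebesgue measure on $[0,1]$. Integrating along each coordinate and using (15) gives
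$$\sum_i\mathbb E|\psi(y)-\psi(y^{(i)})|^2\le\sqrt m\sum_i\mathbb E|\partial_i\psi|^2\le4N\,\mathbb E\sum_k|\nabla\phi_k|^2=o(m).$$

Let $\bar r(y)=\arg\max_k\psi_k(y)$. With probability tending to one, $\bar r(y)=r$ and $\max_k\psi_k(y)\ge3/4$. The last display therefore implies
$$\sum_i\mathbb P\big(\bar r(y^{(i)})\ne r\big)=o(m).$$
The vector $y^{(i)}$ is independent of $y_i$. Testing $y_i-\frac12$ against functions of the label bounded by one, we get
$$\mathbb E\big|\mathbb E[y_i-\tfrac12\mid r]\big|\le\mathbb P\big(\bar r(y^{(i)})\ne r\big).$$
Since $\operatorname{Var}y_i\to1/4$, two conditionally independent samples $y,y'$ from the same class satisfy $\mathbb E|y-y'|^2=m/2-o(m)$.

### C.3 Failure of self-averaging

Let $\chi$ be independent and uniform on $\{\pm1\}^m$. The variable $\chi\cdot(y-y')$ has second moment $m/2-o(m)$ and fourth moment at most $3m^2$. By the Paley–Zygmund inequality, its modulus is at least $\sqrt m/2$ with probability at least $1/50$.

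Let $u_{r,\chi}$ be a median of $\chi\cdot y$ in class $r$, chosen to be odd in $\chi$. By symmetry in $\chi$, the event $\chi\cdot y\ge u_{r,\chi}+\sqrt m/4$ has probability at least $1/200$. Hence, with probability at least $1/400$,
$$\chi\cdot y\ge u_{r,\chi}+\sqrt m/4\quad\text{and}\quad\chi\cdot y'\le u_{r,\chi}. \tag{17}$$

Let $A=\{y''\in T:\chi\cdot y''\le u_{r,\chi}\}$. Define the 1-Lipschitz function
$$f_{r,\chi}(x)=N^{-1/2}\sup_{y''\in A}x\cdot\Theta(y''),$$
taken to be zero if $A$ is empty.

Let $x,x'$ be independent diffusions of $\Theta(y),\Theta(y')$ to time $t$. Suppose that (17) holds, that $y,y'\in T$, and that both noises satisfy (16). Then $y'\in A$, while (14) gives $q(y,y'')\ge1/144$ for all $y''\in A$. By (15) and (16),
$$f_{r,\chi}(x')-f_{r,\chi}(x)\ge\sqrt N\Big[\tfrac12e^{-t}(1-e^{-1/288})-8\sqrt\beta\Big].$$

Choose $\beta$ so that the bracket is positive. The event above has probability at least $1/400-o(1)$. So $\mathbb E_\chi\sum_rw_r\operatorname{Var}_{P_{r,t}}f_{r,\chi}$ is at least a positive constant times $N$, and the decomposition is not pure. ∎

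## Appendix D. Proof of the learning bounds

### D.1 The estimator: Theorem 4(a)

We approximate Lipschitz maps by polynomials, a standard device (see [22]), and use minimum distance estimation [23].

Let $\pi$ be the projection onto the ball of radius $2\sqrt N$. Since $|x_u|\le\sqrt N+|z|$, we have $W_2(P_u,\pi_\#P_u)\le\sqrt2$ for every $u$.

*Dictionary.* Consider polynomial maps $\mathbb R^{N^2}\to\mathbb R^N$ of degree at most $d=\lceil\log N\rceil$. They have $K=e^{O(\log^2N)}$ coefficients in the orthonormal Hermite basis. Let $\mathcal G$ be the set of laws $(\pi\circ p)_\#\gamma$, where all coefficients of $p$ lie in $K^{-1}\mathbb Z\cap[-N,N]$. Then $\log|\mathcal G|=e^{O(\log^2N)}$.

Let $\nu=G_\#\gamma$ be $L_N$-generated, with $L_N^2=o(\log N)$. The Jacobian of $\pi\circ G$ has rank at most $N$, so its squared Hilbert–Schmidt norm is at most $NL_N^2$. Truncating the Hermite expansion of $\pi\circ G$ at degree $d$ therefore has mean squared error at most $NL_N^2/d=o(N)$. Rounding the coefficients adds at most one. So $\pi_\#\nu$ is within $o(\sqrt N)$ of $\mathcal G$ in $W_2$, uniformly in $G$.

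*Candidates.* Let $\mathcal C$ consist of all equally weighted mixtures of $R=\lfloor ne^{-\sqrt N}\rfloor$ elements of $\mathcal G$, with repetitions allowed. Then $\log|\mathcal C|=o(n)$.

Fix $\tau>0$, and take a weakly proper regular partition at time $t+\tau$. By the assumption on $n$, some $R_0=o(R)$ of its classes have total weight $1-o(1)$. Replace their projected diffused laws by nearest elements of $\mathcal G$, and round the weights to multiples of $1/R$. The discarded and rounded mass is $o(1)$, and the ball has diameter $4\sqrt N$.

This gives a candidate within $o(\sqrt N)$ of $\pi_\#P_{t+\tau}$. By (A2) and (6), $W_2(P_t,P_{t+\tau})\le\tau\sqrt{N_t}$. Since $\tau$ is arbitrary, some $\nu^*\in\mathcal C$ satisfies $W_2(\nu^*,\mu)=o(\sqrt N)$, where $\mu=\pi_\#P_t$.

*Selection.* For every pair of candidates, fix a 1-Lipschitz $f$ with $f(0)=0$ that attains their $W_1$ distance. Let $d_*(\nu,\nu')$ be the maximum of $|\int f\,d\nu-\int f\,d\nu'|$ over these functions. Then $d_*\le W_1$, with equality on $\mathcal C$.

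Diffuse the samples to time $t$ and project them by $\pi$. Let $\mu_n$ be their empirical measure, and let $\hat\nu\in\mathcal C$ minimize $d_*(\cdot,\mu_n)$. The triangle inequality gives
$$W_1(\hat\nu,\mu)\le3W_1(\nu^*,\mu)+2d_*(\mu,\mu_n).$$
Each $f$ is bounded by $2\sqrt N$ on the ball, so Hoeffding's maximal inequality gives
$$\mathbb E\,d_*(\mu,\mu_n)\le2\sqrt N\sqrt{2\log(2|\mathcal C|^2)/n}=o(\sqrt N).$$
Finally, $W_2^2\le4\sqrt N\,W_1$ on the ball. Hence $\mathbb E\,W_2^2(\hat\nu,P_t)=o(N)$. ∎

### D.2 The lower bound: Theorem 4(c)

Use the mixtures of Section 4.1, with centers drawn independently and uniformly from the sphere of radius $\varrho\sqrt N$. The estimator receives $n=o(R)$ samples of $P$. For $\tau>0$, put
$$v_1=e^{-2\tau}/J+\Delta_\tau,\qquad v_2=e^{-2\tau}v'+\Delta_\tau .$$
Since $\frac12\log(v'J)>\alpha^*$, we can fix $\tau$ so that $\eta=\frac12\log(v_2/v_1)-\alpha^*>0$.

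The law $Q_{t+\tau}$ is a mixture of $R$ Gaussians of variance $v_1$. Hence
$$h(Q_{t+\tau})\le N\alpha^*+\tfrac N2\log(2\pi ev_1).$$

Draw a new point $x\sim Q_{t+\tau}$ with label $r$. Condition on $r$, the training samples and their labels. With probability at least $1-n/R$, the label $r$ is absent from the training set, and then $c_r$ is still uniform on its sphere.

That uniform law is within $O(1)$ of $\mathcal N(0,\varrho^2\mathbb I)$ in $W_2$, and has the same second moment. By (A5), the conditional law of $x$ is then within relative entropy $O(1)$ of $\mathcal N(0,v_2\mathbb I)$. Its entropy is therefore $\frac N2\log(2\pi ev_2)-O(1)$. If $r$ does occur in the training set, the conditional entropy is at least $\frac N2\log(2\pi ev_1)$.

Cross-entropy is at least entropy, so
$$\mathbb E[-\log\hat\nu_\tau(x)]\ge\tfrac N2\log(2\pi ev_2)-o(N).$$
It follows that $\mathbb E\,\mathrm{KL}(Q_{t+\tau}\|\hat\nu_\tau)\ge\eta N-o(N)$. By (A5),
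$$\mathbb E\,W_2^2(Q_t,\hat\nu)\ge4\tau\eta N-o(N).$$

For each $N$, fix centers for which this bound holds. The resulting targets have type $(s,J)$, and $W_2(P_t,Q_t)=o(\sqrt N)$. So $\liminf N^{-1}\mathbb E\,W_2^2(\hat\nu,P_t)\ge4\tau\eta>0$. ∎
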